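# An explicit sufficient condition for complete single-trajectory POD bases and stable POD based predictive control of a one-dimensional cubic parabolic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $y_t-\theta y_{xx}+\beta y_x+\rho(y^3-y)=u$ on $(0,1)$ with Dirichlet conditions, and the proper orthogonal decomposition (POD) of one uncontrolled trajectory on an arbitrary interval $[0,T_s]$. The initial value of this trajectory is of class $C^3$, has nonzero boundary slopes and at most one interior zero, and satisfies one explicit condition on its boundary derivatives. For $\beta\neq0$ every nonzero multiple of $\sin\pi x$ qualifies. We prove that the POD basis is then complete. Its first $\ell$ elements approximate all functions of $H^2\cap H^1_0$ in $H^1$ with order $\ell^{-1/2}$. This order is sharp if the initial value is analytic on a subinterval, although the POD eigenvalues decay root-exponentially. As a consequence, for control bounds $u_a<0<u_b$, model predictive control with this fixed basis stabilizes the PDE itself exponentially and nearly optimally. This holds on every $H^1_0$-bounded set of states with bounded optimal cost, once rank and horizon are large enough.

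## 1. Introduction

Nonlinear model predictive control (NMPC) obtains a feedback law from a sequence of finite horizon optimal control problems [11]. For a partial differential equation these problems are expensive, and the state equation is often replaced by a Galerkin model built by proper orthogonal decomposition (POD). Alla and Volkwein [1] studied this strategy for a cubic reaction-advection-diffusion equation. In their experiments the basis is computed once, from an uncontrolled trajectory and its adjoint. Their stability criterion requires a small relative error of the reduced model along *controlled* trajectories.

This leaves open why one uncontrolled trajectory should contain the information needed for all controlled ones. The classical a-priori estimates [14, 18], and the estimate in [1], concern the trajectory from which the snapshots were taken. For other trajectories, convergence arguments rely on a complete basis. Completeness is assumed, or is enforced by adding functions which the snapshots do not determine; see [5, 19].

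For linear equations more is known. Zhao and Zhong [20] use the biorthogonal families of [10] to represent arbitrary solutions by the snapshots of one solution, under spectral assumptions and lower bounds on all Fourier coefficients of its initial value. López-Montero [16] designs inputs which make one trajectory of an approximately controllable linear system span a dense subspace. Stability of reduced-order predictive control for linear parabolic equations is certified a posteriori in [9] and, with an adaptively built basis, in [4]. In the recent nonlinear study [3], stability is proved for the unreduced scheme and the POD variant is assessed numerically.

We answer the question for the nonlinear equation of [1], under an explicit condition on the initial value of the snapshot trajectory (Assumption 3.1).

- The POD basis is complete (Theorem 4.4). No smallness or genericity is needed, and Fourier coefficients may vanish. The statement is false without the cubic term.
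- The POD space of rank $\ell$ approximates arbitrary $H^2\cap H_0^1$ functions in $H^1$ with order $\ell^{-1/2}$. The order is exact for initial values which are analytic on a subinterval (Theorem 4.6).
- If $u_a<0<u_b$, every state in $H_0^1$ which some admissible control steers to zero is stabilized by POD-NMPC with this basis, for sufficiently large rank and horizon (Theorem 5.3).

To prove completeness we continue the trajectory to imaginary time, where the $k$-th mode oscillates with frequency $k^2$. Two neighbouring high modes interact and produce frequencies close to $n^2/2$. If a functional annihilates the trajectory, its response at these frequencies must vanish. This gives a homogeneous equation of Volterra type, which has only the trivial solution.

Several ingredients have predecessors. Complex time for nonlinear heat equations goes back to Masuda [17]. We separate frequencies in the manner of Ingham [13], and a nondegenerate $k^{-3}$ decay of Fourier coefficients plays a similar role in bilinear control [6]. Extracting information from nonlinear wave interactions is an idea from inverse problems [15]. The stability proof uses relaxed dynamic programming [11]; see [7] for finite-dimensional results with inexact models.

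Sections 2 and 3 describe the control system and the algorithm. Section 4 treats completeness and the approximation order, and Section 5 the closed loop. Examples follow in Section 6. Technical proofs are collected in the appendices.

## 2. Formulation of the control system

Let $H=L^2(0,1)$ with norm $\|\cdot\|$, and let $V=H_0^1(0,1)$ with $\|\varphi\|_V=\|\varphi'\|$. For $\theta,\rho>0$ and $\beta\in\mathbb R$ we consider

$$
y_t-\theta y_{xx}+\beta y_x+\rho(y^3-y)=u,\qquad y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=y_\circ. \tag{2.1}
$$

In [1], $\beta=1$. The weak form is

$$
\langle y_t,\varphi\rangle_H+\mathfrak a(y,\varphi)+\rho\langle y^3,\varphi\rangle_H=\langle u,\varphi\rangle_H\qquad(\varphi\in V), \tag{2.2}
$$

where $\mathfrak a(y,\varphi)=\int_0^1(\theta y'\varphi'+\beta y'\varphi-\rho y\varphi)\,dx$. Note that $\mathfrak a(\varphi,\varphi)=\theta\|\varphi\|_V^2-\rho\|\varphi\|^2$. By standard theory [8], for $y_\circ\in V$ and $u\in L^2(0,T;H)$ there is a unique solution in

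$$
\mathbb Y(T)=H^1(0,T;H)\cap L^2(0,T;H^2\cap V)\subset C([0,T];V).
$$

A control is *admissible* if $u_a\le u\le u_b$ almost everywhere, where $-\infty\le u_a<0<u_b\le\infty$. For $\lambda>0$ and $0\le T\le\infty$ put

$$
J^T(y,u)=\frac12\int_0^T\big(\|y(t)\|^2+\lambda\|u(t)\|^2\big)\,dt.
$$

The value $v(y_\circ)\in[0,\infty]$ is the infimum of $J^\infty$ over admissible controls, subject to (2.1). The letters $C,c$ denote positive constants which may change from line to line, and $\langle m\rangle=1+|m|$.

## 3. POD based nonlinear model predictive control

### 3.1. The POD basis of one uncontrolled trajectory

Fix $T_s>0$. Let $y^s$ solve (2.1) on $[0,T_s]$ with $u=0$ and initial value $g$.

**Assumption 3.1.** The function $g\in C^3([0,1])$ satisfies $g(0)=g(1)=0$ and

- **(A1)** $\ |\theta g''(0)-\beta g'(0)|\neq e^{-\beta/(2\theta)}\,|\theta g''(1)-\beta g'(1)|$;
- **(A2)** $\ g'(0)g'(1)\neq0$, and $g$ has at most one zero in $(0,1)$.

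Choose $X=H$ or $X=V$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the operator $\psi\mapsto\int_0^{T_s}\langle\psi,y^s\rangle_X\,y^s\,dt$ on $X$. The corresponding orthonormal eigenfunctions $\psi_i$ form the *POD basis*. There are orthonormal functions $\alpha_i\in L^2(0,T_s)$ with

$$
y^s(t)=\sum_i\sqrt{\lambda_i}\,\alpha_i(t)\psi_i,\qquad \psi_i=\lambda_i^{-1/2}\int_0^{T_s}\alpha_i\,y^s\,dt. \tag{3.1}
$$

We set $X^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}\subset V$ and $\mathcal E(\ell)=\sum_{i>\ell}\lambda_i$. Among all spaces of dimension $\ell$, the space $X^\ell$ minimizes $\int_0^{T_s}\operatorname{dist}_X(y^s,\cdot)^2dt$, and the minimum is $\mathcal E(\ell)$; see [5].

To measure how well a subspace $Z\subset V$ approximates functions other than the snapshots, we use

$$
\kappa(Z)=\sup\big\{\operatorname{dist}_V(\varphi,Z)\ :\ \varphi\in H^2\cap V,\ \|\varphi''\|\le1\big\}\le 1 .
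$$

### 3.2. The POD-NMPC method

Let $Z\subset V$ be finite-dimensional, and let $P$ be the $H$-orthogonal projection onto $Z$. The *reduced model* is (2.2) with $y(t)\in Z$ and $\varphi\in Z$. We write $v_Z^T(\eta)$ for the minimum of $J^T$ over admissible controls for the reduced model with initial value $\eta\in Z$. For finite $T$ it is attained, by the direct method.

**Algorithm 1** (POD-NMPC, cf. [1]). Fix $\Delta t>0$, a horizon $T=N\Delta t$ and $Z=X^\ell$. For $n=0,1,2,\dots$:

1. Measure the state $y(t_n)$ of (2.1) at $t_n=n\Delta t$.
2. Compute a global minimizer $\bar u$ for $v_Z^T(Py(t_n))$.
3. Apply $u(t)=\bar u(t-t_n)$ to (2.1) on $(t_n,t_{n+1})$.

The basis is never updated, and $y_\circ$ need not be related to $g$.

## 4. Approximation properties of the POD basis

Assumption 3.1 holds throughout this section. Constants may depend on $g,T_s,\theta,\beta,\rho$.

### 4.1. The trajectory in complex time

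Put $\nu=\beta/(2\theta)$ and write $y^s(x,t)=e^{\nu x+(\rho-\theta\nu^2)t}z(\pi x,\theta\pi^2t)$. On $(0,\pi)$ the function $z$ solves

$$
z_t=z_{xx}+p(t)b(x)z^3,\qquad b(x)=e^{2\nu x/\pi},\qquad p(t)=-\frac{\rho}{\theta\pi^2}\,e^{2(\rho-\theta\nu^2)t/(\theta\pi^2)}. \tag{4.1}
$$

We expand $z=\sum_{k\ge1}z_k(t)\sin kx$ and set $z_\circ=z(\cdot,0)$ and $g_k=z_k(0)$. Three integrations by parts give

$$
k^3g_k=\gamma_k+o(1),\qquad \gamma_k=\tfrac2\pi\big((-1)^kz_\circ''(\pi)-z_\circ''(0)\big). \tag{4.2}
$$

The number $\gamma_k$ depends only on the parity of $k\in\mathbb Z$. Condition (A1) says exactly that $\gamma_0\gamma_1\neq0$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *There is $0<\tau_\circ\le\min(1,\theta\pi^2T_s)$ such that all $z_k$ extend continuously to $D=\{|t|\le\tau_\circ,\ \operatorname{Re}t\ge0\}$, holomorphically in the interior, with*

$$
|z_k|+|z_k'+k^2z_k|\le Ck^{-3}. \tag{4.3}
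$$

*On $I=[-\tau_\circ,\tau_\circ]$ the amplitudes $c_k(\tau)=e^{ik^2\tau}z_k(i\tau)$ satisfy*

$$
\|c_k\|_{C^1(I)}\le Ck^{-3},\qquad \|c_k\|_{C^{13/4}(I)}\le Ck^{3/2},\qquad \|k^3c_k-\gamma_kE\|_{C(I)}\to0, \tag{4.4}
$$

*where $E$ is continuous and has no zeros.*

For a real sequence $a=(a_k)_{k\ge1}$ let $\|a\|_{-s}^2=\sum k^{-2s}a_k^2$ and

$$
h_a(t)=\sum_k a_kz_k(t).
$$

If $\|a\|_{-2}<\infty$, the series converges uniformly on $D$ and $|h_a|\le C\|a\|_{-2}$.

A functional $f\in V'$ corresponds to the sequence $a_k=f(e^{\nu x}\sin k\pi x)$. The norms $\|f\|_{V'}$ and $\|a\|_{-1}$ are equivalent, and

$$
f(y^s(t))=e^{(\rho-\theta\nu^2)t}h_a(\theta\pi^2t),\qquad |f(\varphi)|\le C\|a\|_{-2}\|\varphi''\|\quad(\varphi\in H^2\cap V). \tag{4.5}
$$

For a complex-valued cutoff $\chi\in C_c^\infty(-\tau_\circ,\tau_\circ)$ we write

$$
\mathcal F_\omega[F]=\int_I\chi(\tau)F(\tau)e^{i\omega\tau}\,d\tau,
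$$

where functions of $t\in D$ are evaluated at $t=i\tau$. We shall use the elementary estimates

$$
|\mathcal F_\omega[F]|\le C_{\chi,r}\|F\|_{C^r(I)}\langle\omega\rangle^{-r},\qquad \sum_{j\ge1,\ j\neq k}\frac1{|k^2-j^2|}\le C\,\frac{\log 2k}{k}. \tag{4.6}
$$

### 4.2. Completeness

We first show that a functional which annihilates the trajectory is regular.

**Lemma 4.2.** *If $\|a\|_{-2}<\infty$ and $\mathcal F_{k^2}[h_a]=O(k^{-6})$ for every $\chi$, then $a_k=O(k^{-3})$.*

*Proof.* Choose $\chi$ with $\int\chi E\neq0$. Then $|\mathcal F_0[c_k]|\ge ck^{-3}$ for large $k$. Since $\mathcal F_{k^2}[h_a]=\sum_ja_j\mathcal F_{k^2-j^2}[c_j]$, estimates (4.4) and (4.6) give

$$
|a_k|\le Ck^{-3}+Ck^{-7/2}\sum_{j<k/2}j^{3/2}|a_j|+C\sum_{j\ge k/2,\ j\ne k}\frac{k^3|a_j|}{j^3|k^2-j^2|}.
$$

Suppose $a_j=O(j^{-s})$ with $-2\le s\le3$; this holds for $s=-2$. The last two terms are then $O((k^{-7/2}+k^{-s-1})\log k)$. Hence $s$ can be replaced by $\min(3,s+\frac12)$, and we iterate. ∎

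The next identity comes from the interaction of two high modes.

**Proposition 4.3.** *Let $\|a\|_{-2}<\infty$ and $h_a=0$ on $(0,\tau_\circ)$. Then $\Psi(x)=\frac2\pi b(x)\sum_ka_k\sin kx$ is continuous, and for $t\in D$*

$$
\sum_{d\in2\mathbb Z}e^{-d^2t/2}W_d(t)=\sum_{d\in2\mathbb Z+1}e^{-d^2t/2}W_d(t)=0,\qquad W_d(t)=\int_0^\pi\Psi(x)z(x,t)\cos(dx)\,\mathrm dx. \tag{4.7}
$$

*Proof.* By the identity theorem $h_a=0$ on $D$, so $a_k=O(k^{-3})$ by Lemma 4.2. By (A.1) the sine coefficients of $\Psi$ are also $O(k^{-3})$. Consequently $W_d=O(\langle d\rangle^{-3})$ uniformly on $D$. Differentiating $h_a=0$ and using (4.1), we obtain

$$
h_{\tilde a}=pG,\qquad\text{where } \tilde a_k=k^2a_k,\quad G(t)=\int_0^\pi\Psi z^3\,dx. \tag{4.8}
$$

*Step 1: the size of $\mathcal F_\omega[G]$.* Summing over triples $\mathbf k=(k_1,k_2,k_3)$ with $k_1\ge k_2\ge k_3\ge1$, we have

$$
\mathcal F_\omega[G]=\sum_{\mathbf k}S_{\mathbf k}\,\mathcal F_{\omega-|\mathbf k|^2}[c_{k_1}c_{k_2}c_{k_3}],\qquad S_{\mathbf k}=\mu_{\mathbf k}\int_0^\pi\Psi\prod_{j=1}^3\sin k_jx\,dx.
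$$

Here $|\mathbf k|^2=k_1^2+k_2^2+k_3^2$, and $\mu_{\mathbf k}\in\{1,3,6\}$ counts the permutations of $\mathbf k$. Of the four numbers $k_1\pm k_2\pm k_3$, the number $k_1-k_2-k_3$ has the smallest modulus. Thus $|S_{\mathbf k}|\le C\langle k_1-k_2-k_3\rangle^{-3}$. For large $\omega$ we distinguish three groups of terms.

(a) Let $k_1\le\sqrt\omega/2$. Then $\omega-|\mathbf k|^2\ge\omega/4$. By (4.4) and the product rule (A.4), $\|c_{k_1}c_{k_2}c_{k_3}\|_{C^{13/4}}\le Ck_1^{3/2}(k_2k_3)^{-3}$. Moreover $\sum_{k_2,k_3}|S_{\mathbf k}|(k_2k_3)^{-3}\le Ck_1^{-3}$. This group therefore contributes $O(\omega^{-13/4})$.

(b) Let $k_1>\sqrt\omega/2$ and $k_2\le k_1/3$. By the $C^1$ bound, each term is at most

$$
C\omega^{-3}(k_2k_3)^{-3}\langle\omega-|\mathbf k|^2\rangle^{-1}.
$$

(c) Let $k_1>\sqrt\omega/2$ and $k_2>k_1/3$. With $d=k_1-k_2$, each term is at most

$$
C\omega^{-3}k_3^{-3}\langle d-k_3\rangle^{-3}\langle\omega-|\mathbf k|^2\rangle^{-1}.
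$$

Call a *chain* the set of terms in (b) with fixed $(k_2,k_3)$, or in (c) with fixed $(d,k_3)$. In a chain, let $k_*$ be a value of $k_1$ for which $|\mathbf k|^2$ is nearest to $\omega$. Along the chain, $|\mathbf k|^2$ increases at least as fast as $k_1^2$. Hence all other terms satisfy $|\omega-|\mathbf k|^2|\ge\frac12|k_1^2-k_*^2|$. By (4.6), their factors $\langle\omega-|\mathbf k|^2\rangle^{-1}$ sum to $O(\omega^{-1/2}\log\omega)$, uniformly over the chains.

The weights $(k_2k_3)^{-3}$ and $k_3^{-3}\langle d-k_3\rangle^{-3}$ are summable over the chains. Thus $\mathcal F_\omega[G]=O(\omega^{-3})$. By dominated convergence, limits of $\omega^3\mathcal F_\omega[G]$ can be computed chain by chain, from the nearest term alone.

*Step 2: frequencies away from the squares.* Lemma 4.2 and (4.8) now give $\tilde a_k=O(k^{-3})$. Fix a residue class modulo 4. Since $\sqrt2$ is irrational, the class contains a sequence $n\to\infty$ with $\operatorname{dist}(n/\sqrt2,\mathbb Z)\ge1/4$. Put $\omega=n^2/2$. The distance of $\omega$ from the squares tends to infinity. Splitting the series $h_{\tilde a}$ at $k=\sqrt\omega/2$, we find for every cutoff

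$$
|\mathcal F_\omega[h_{\tilde a}]|\le C\omega^{-13/4}\sum_k k^{-3/2}+C\omega^{-3}\sum_{k>\sqrt\omega/2}\langle\omega-k^2\rangle^{-1}=o(\omega^{-3}).
$$

As $\chi/p$ is again a cutoff, $\omega^3\mathcal F_\omega[G]\to0$ along this sequence.

*Step 3: computation of the limit.* Every chain in (b) has limit zero, because $\omega$ moves away from the squares. In (c),

$$
\omega-|\mathbf k|^2=\tfrac12\big(n^2-(k_1+k_2)^2\big)-\tfrac12d^2-k_3^2.
$$

So only the terms with $k_1+k_2=n$ survive, and they require $d\equiv n\pmod 2$. For these terms

$$
\omega^3c_{k_1}c_{k_2}\to8\gamma_{(n+d)/2}\gamma_{(n-d)/2}E^2,\qquad \frac{S_{\mathbf k}}{\mu_{\mathbf k}}\to\frac12\int_0^\pi\Psi\cos(dx)\sin(k_3x)\,\mathrm dx.
$$

Here $\mu_{\mathbf k}=6$ for $d>0$ and $\mu_{\mathbf k}=3$ for $d=0$, and the factors $\gamma$ depend only on $d$ and the class of $n$. Summation over $k_3$ and $d$ yields

$$
0=12\int_I\chi E^2\sum_{d\in n+2\mathbb Z}\gamma_{(n+d)/2}\,\gamma_{(n-d)/2}\,e^{-id^2\tau/2}\,W_d(i\tau)\,\mathrm d\tau .
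$$

Since $\chi$ is arbitrary and $E$ has no zeros, the sum vanishes on $I$. For odd $n$ all coefficients equal $\gamma_0\gamma_1\neq0$. Adding the identities for $n\equiv0$ and $n\equiv2\pmod4$ gives the common coefficient $\gamma_0^2+\gamma_1^2>0$. This proves (4.7) on $iI$. Both series are continuous on $D$ and holomorphic inside, so they vanish on $D$ by Schwarz reflection. ∎

**Theorem 4.4.** *Let Assumption 3.1 hold. If $\|a\|_{-2}<\infty$ and $h_a=0$ on $(0,\tau_\circ)$, then $a=0$. In particular, the snapshots $y^s(t)$, $0\le t\le T_s$, span a dense subspace of $V$, and the POD basis is a complete orthonormal system in $X$.*

*Proof.* Extend $\Psi$ and $z$ to odd $2\pi$-periodic functions of $x$. Add the two series in (4.7) and use Poisson's formula

$$
\sum_{d\in\mathbb Z}e^{-d^2t/2}\cos(dx)=\sqrt{2\pi/t}\,\sum_{j\in\mathbb Z}e^{-(x-2\pi j)^2/(2t)}.
$$

With $\zeta=1/(2t)$ this gives

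$$
\int_0^\infty\Psi(x)\,z\big(x,\tfrac1{2\zeta}\big)\,e^{-\zeta x^2}dx=0\qquad\text{for }\operatorname{Re}\zeta>\frac1{2\tau_\circ}. \tag{4.9}
$$

From (4.3) and $|\sin kx|\le(kx)^{1/2}$ we get

$$
|z(x,t)-z_\circ(x)|\le C\sum_kk^{-3}\min(1,k^2|t|)(kx)^{1/2}\le Cx^{1/2}|t|^{3/4}.
$$

The function $F(r)=\Psi(\sqrt r)z_\circ(\sqrt r)/(2\sqrt r)$ is bounded on $(0,\infty)$. By (4.9), on the line $\operatorname{Re}\zeta=\sigma$,

$$
\Big|\int_0^\infty F(r)e^{-\zeta r}dr\Big|\le C|\zeta|^{-3/4}\int_0^\infty|\Psi(x)|\,x^{1/2}e^{-\sigma x^2}dx .
$$

Let $Q(\sigma)=\|Fe^{-\sigma r}\|_{L^2(0,\infty)}$. Plancherel's theorem gives

$$
Q(\sigma)\le C\sigma^{-1/4}\int_0^\infty|\Psi(x)|\,x^{1/2}e^{-\sigma x^2}dx .
$$

Let $x_1>0$ be smaller than the first positive zero of $z_\circ$. By (A2), $|z_\circ(x)|\ge cx$ on $[0,x_1]$, so $|\Psi(x)|\le C|F(x^2)|$ there. The part of the last integral over $(0,x_1)$ is therefore at most

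$$
C\int_0^{x_1^2}|F(r)|\,r^{-1/4}e^{-\sigma r}dr\le CQ(\sigma).
$$

The remaining part is $O(e^{-\sigma x_1^2})$. For large $\sigma$ we absorb the first part and obtain $Q(\sigma)\le Ce^{-\sigma x_1^2}$. Letting $\sigma\to\infty$ shows that $F=0$ on $(0,x_1^2)$. Thus $\Psi$ vanishes between $0$ and the first positive zero of $z_\circ$.

The difference of the two series in (4.7) gives the same identity with $x$ replaced by $\pi-x$. So $\Psi$ also vanishes between $\pi$ and the preceding zero of $z_\circ$. By (A2), $\Psi=0$, and hence $a=0$. The remaining assertions follow from (4.5) and the Hahn–Banach theorem. ∎

### 4.3. The approximation order

The following quantitative form of Theorem 4.4 is proved in Appendix B.

**Proposition 4.5.** *There are $A,\Lambda_\circ>0$ such that, for $\Lambda\ge\Lambda_\circ$ and $\|a\|_{-1}<\infty$,*

$$
\|a\|_{-2}\le\frac2\Lambda\,\|a\|_{-1}+e^{A\Lambda}\,\|h_a\|_{L^2(0,\tau_\circ)} .
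$$

**Theorem 4.6.** *Let Assumption 3.1 hold, and let $X=H$ or $X=V$.*

1) *If $Z\subset V$ is a closed subspace and $\int_0^{T_s}\operatorname{dist}_V(y^s(t),Z)^2dt\le\varepsilon^2$ with $0<\varepsilon\le\frac12$, then $\kappa(Z)\le C/\log(1/\varepsilon)$.*

2) *For all $\ell\ge1$ we have $\lambda_\ell\ge e^{-C\sqrt\ell}$ and $\mathcal E(\ell)\le Ce^{-c\sqrt\ell}$.*

3) *For all $\ell\ge1$ we have $\kappa(X^\ell)\le C\ell^{-1/2}$.*

4) *If $g$ is real analytic on some open subinterval, then also $\kappa(X^\ell)\ge c\,\ell^{-1/2}$.*

*Proof.* 1) The distance $\operatorname{dist}_V(\varphi,Z)$ is the supremum of $f(\varphi)$ over all $f\in V'$ which vanish on $Z$ and satisfy $\|f\|_{V'}\le1$. For such $f$ we have $\|a\|_{-1}\le C$ and $\|h_a\|_{L^2(0,\tau_\circ)}\le C\varepsilon$. Proposition 4.5 and (4.5) give

$$
\kappa(Z)\le C(\Lambda^{-1}+e^{A\Lambda}\varepsilon).
$$

For small $\varepsilon$ take $\Lambda=\log(1/\varepsilon)/(2A)$. Otherwise use $\kappa(Z)\le1$.

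2) The upper bound follows from analyticity in time; compare [12] for linear equations. The space $H_0^1(0,\pi;\mathbb C)$ is an algebra, and the heat semigroup is contractive on it for $\operatorname{Re}t\ge0$. Picard iteration for (4.1) therefore extends $z$ holomorphically to a right half-disc of fixed radius about every snapshot time. So $y^s$ is a bounded holomorphic function, with values in the complexification of $V$, on a rectangle $0<\operatorname{Re}t<T_s+r$, $|\operatorname{Im}t|<r$.

Each interval $[2^{-j-1}T_s,2^{-j}T_s]$ has a Bernstein ellipse in this rectangle whose parameter is independent of $j$. On the first $n$ intervals approximate $y^s$ by polynomials in $t$ of degree less than $n$, with error $Ce^{-cn}$. On $[0,2^{-n}T_s]$ approximate it by zero. The coefficients span a space of dimension at most $n^2$. Hence $\mathcal E(n^2)\le Ce^{-cn}$.

For the lower bound, consider the unit vectors $e_k=\sqrt2\,ke^{-k^2t}$ of $L^2(0,\infty)$. For large $k$ let $f_k=\sqrt2\,kz_k/g_k$ on $(0,\tau_\circ)$, extended by zero. By (4.3), $|z_k(t)-g_ke^{-k^2t}|\le Ck^{-5}$ on $(0,\tau_\circ)$. Thus $\|f_k-e_k\|_{L^2}\le C/k$.

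Choose $k_j=\lceil e^{6n+j/n}\rceil$ for $1\le j\le n^2$, so that $k_{j+1}/k_j\ge e^{1/(2n)}$. By Cauchy's determinant formula, the distance of $e_{k_i}$ from the span of the other $e_{k_j}$ equals

$$
\prod_{j\ne i}\frac{|k_i^2-k_j^2|}{k_i^2+k_j^2}\ \ge\ \prod_{m\ge1}\tanh^2\frac m{2n}\ \ge\ e^{-\pi^2n/2}\ \ge\ e^{-5n},
$$

where we used $\int_0^\infty\log\coth s\,ds=\pi^2/8$. Therefore

$$
\Big\|\sum_j\xi_jf_{k_j}\Big\|_{L^2}\ge\big(e^{-5n}-Cn^2e^{-6n}\big)\max_j|\xi_j|\qquad(\xi\in\mathbb R^{n^2}).
$$

For large $n$ it follows that $\|h_a\|_{L^2(0,\tau_\circ)}\ge e^{-Cn}\|a\|_0$ for all $a$ supported in $\{k_1,\dots,k_{n^2}\}$. The corresponding functionals satisfy $\|f\|_{X'}\le C\|a\|_0$. The min-max principle gives $\lambda_{n^2}\ge e^{-Cn}$. Both bounds extend to all $\ell$ by monotonicity.

3) For $X=V$, combine 1) and 2). For $X=H$, let $\varrho$ be the remainder of the series (3.1) after $\ell$ terms. It arises from $y^s$ by an orthogonal projection in the time variable, so $\|\varrho_{xx}\|_{L^2(0,T_s;H)}\le\|y^s_{xx}\|_{L^2(0,T_s;H)}$. From $\|\varrho\|_V^2\le\|\varrho\|\,\|\varrho_{xx}\|$ we get $\int\|\varrho\|_V^2dt\le C\mathcal E(\ell)^{1/2}$. Now 1) and 2) apply again.

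4) Let $g$ be analytic near $x_1\in(0,1)$. We first use Angenent's parameter trick [2]. Take a smooth cutoff $\xi$ supported in that neighbourhood, with $\xi(x_1)=1$. For small $\epsilon$, the function $Y_\epsilon(x,t)=y^s(x+\epsilon\xi(x),t)$ solves the uncontrolled equation with $\partial_x$ replaced by $(1+\epsilon\xi')^{-1}\partial_x$. Its initial value is $g(x+\epsilon\xi(x))$.

Both the equation and the initial value are analytic in $\epsilon$. The linearization at $\epsilon=0$ is an isomorphism from $\mathbb Y(T_s)$ onto $L^2(0,T_s;H)\times V$. By the implicit function theorem and uniqueness, $\epsilon\mapsto Y_\epsilon\in\mathbb Y(T_s)$ is analytic. Evaluating at $x_1$, we find $r>0$ such that, near $x_1$,

$$
y^s(x,t)=\sum_jq_j(t)(x-x_1)^j,\qquad |q_j(t)|\le C(4r)^{-j}\quad(0\le t\le T_s).
$$

After decreasing $r$, this holds on $I_1=[x_1-r,x_1+r]\subset(0,1)$. There $y^s_x(t)$ is within $C2^{-K}$ of a polynomial of degree less than $K$.

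In the span of the first $K+3$ Dirichlet sine functions of $I_1$, choose $\varphi\ne0$ such that $\varphi'$ vanishes at both endpoints and is orthogonal to all these polynomials. This imposes $K+2$ conditions. Extend $\varphi$ by zero and normalize $\|\varphi\|_V=1$. Then

$$
\varphi\in H^2\cap V,\qquad \|\varphi''\|\le CK,\qquad |\langle y^s(t),\varphi\rangle_V|\le C2^{-K}.
$$

By (3.1), every $w\in X^\ell$ has the form $\int\alpha\,y^sdt$ with $\|\alpha\|_{L^2}\le\lambda_\ell^{-1/2}\|w\|_V$. By 2),

$$
|\langle w,\varphi\rangle_V|\le C2^{-K}\lambda_\ell^{-1/2}\|w\|_V\le\tfrac12\|w\|_V
$$

if $K=\lceil C_1\sqrt\ell\,\rceil$ with $C_1$ large. Thus $\operatorname{dist}_V(\varphi,X^\ell)\ge\frac12$ and $\kappa(X^\ell)\ge c/K$. ∎

**Remark 4.7.**

1) The best space of dimension $\ell$ has $\kappa=1/(\pi(\ell+1))$. In the situation of part 4), POD therefore needs the square of the optimal dimension, up to constants. Moreover, $\kappa(X^\ell)$ is then of exact order $1/\log(1/\mathcal E(\ell))$. The usual truncation criterion controls the worst-case error only logarithmically.

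2) Further snapshots in $L^2(0,T_s;H^2\cap V)$ may be added, such as the adjoint snapshots of [1]. Part 1) and the proof of part 3) then give $\kappa(X^\ell)\le C/\log(1/\mathcal E(\ell))$ for large $\ell$, and this bound tends to zero. ◊

## 5. Asymptotic stability for the POD-NMPC algorithm

Let $Z\subset V$ be finite-dimensional and $\kappa=\kappa(Z)$. Constants may now depend on $\Delta t,\lambda,u_a,u_b$ and on a bound $R$, but not on $Z$ or the horizon.

Both (2.1) and the reduced model satisfy

$$
\tfrac d{dt}\|y\|^2+2\theta\|y\|_V^2\le C(\|y\|^2+\|u\|^2). \tag{5.1}
$$

For (2.1), testing with $-y_{xx}$ also gives $\frac d{dt}\|y\|_V^2\le C(\|y\|_V^2+\|u\|^2)$. We multiply these inequalities by $t$ and $t^2$, respectively, and integrate. With a constant $C_\circ\ge1$ independent of $R$, this yields

$$
\|y(\Delta t)\|^2\le C_\circ J^{\Delta t}(y,u)\ \text{ for both models},\qquad \|y(\Delta t)\|_V^2\le C_\circ J^{\Delta t}(y,u)\ \text{ for (2.1)}. \tag{5.2}
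$$

The next two lemmas are proved in Appendix C.

**Lemma 5.1.** *Let $r^2=\|y_\circ\|_V^2+\|u\|^2_{L^2(0,\Delta t;H)}\le R$. Let $y$ solve (2.1), and let $y_Z$ solve the reduced model with initial value $Py_\circ$ and the same control. Then*

$$
\max_{[0,\Delta t]}\|y-y_Z\|\le C\kappa r,\qquad |J^{\Delta t}(y,u)-J^{\Delta t}(y_Z,u)|\le C\kappa r^2.
$$

**Lemma 5.2.** *If $v(y_\circ)\le R$, then $v(y_\circ)\le C\|y_\circ\|^2$. If $v_Z^T(\eta)\le R$ and $(\bar y,\bar u)$ is a corresponding optimal pair, then:*

1) *$v_Z^T(\eta)\le C\|\eta\|^2$, and $v_Z^{T-t}(\bar y(t))\le e^{-ct}v_Z^T(\eta)$ for $0\le t\le T$;*

2) *$v_Z^T(\bar y(\Delta t))\le v_Z^T(\eta)-J^{\Delta t}(\bar y,\bar u)+Ce^{-cT}v_Z^T(\eta)$ for $T\ge T_\circ(R)$;*

3) *$v_Z^T(\tilde\eta)^{1/2}\le v_Z^T(\eta)^{1/2}+C\|\tilde\eta-\eta\|$ for all $\tilde\eta\in Z$ with $\|\tilde\eta-\eta\|\le c$.*

**Theorem 5.3.** *Let Assumption 3.1 hold and $u_a<0<u_b$. For every $R>0$ there are $N_\circ,\ell_\circ\in\mathbb N$ and $C,c>0$ with the following property. If $N\ge N_\circ$, $\ell\ge\ell_\circ$ and $\|y_\circ\|_V^2+v(y_\circ)\le R$, then every closed-loop solution $(y,u)$ of (2.1) generated by Algorithm 1 satisfies*

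$$
\|y(t)\|_V\le Ce^{-ct}\|y_\circ\|_V\quad(t\ge0),\qquad J^\infty(y,u)\le v(y_\circ)+C\big(e^{-cN}+\ell^{-1/2}\big)\|y_\circ\|_V^2 .
$$

*Proof.* We prove the result for every $Z$ with sufficiently small $\kappa$, with $\kappa$ in place of $\ell^{-1/2}$. The claim then follows from Theorem 4.6-3). We may assume $y_\circ\neq0$.

*Step 1: comparison of the value functions.* Choose an admissible pair $(y^*,u^*)$ for (2.1) with cost $J^*\le v(y_\circ)+\kappa\|y_\circ\|_V^2\le R$. Let $L_j^*$ be its cost on $(t_j,t_{j+1})$, and put $r_j^2=\|y^*(t_j)\|_V^2+L_j^*$. By (5.2) and Lemma 5.2, $\sum_jr_j^2\le C\|y_\circ\|_V^2$.

Set $\omega_j=v_Z^{T-t_j}(Py^*(t_j))$, so that $\omega_N=0$. Suppose $\omega_{j+1}\le R+1$. Then $\omega_{j+1}\le Cr_j^2$ by Lemma 5.2-1) and (5.2). Apply $u^*$ to the reduced model on $(t_j,t_{j+1})$, starting from $Py^*(t_j)$. By Lemma 5.1 the final state is within $C\kappa r_j$ of $Py^*(t_{j+1})$. Dynamic programming and Lemma 5.2-3) give

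$$
\omega_j\le L_j^*+\omega_{j+1}+C\kappa r_j^2 .
$$

For small $\kappa$, backward induction shows $\omega_j\le J^*+C\kappa\|y_\circ\|_V^2\le R+1$ for all $j$. In particular,

$$
v_Z^T(Py_\circ)\le v(y_\circ)+C\kappa\|y_\circ\|_V^2. \tag{5.3}
$$

*Step 2: a Lyapunov function.* Along the closed loop put

$$
w_n=v_Z^T(Py(t_n)),\qquad U_n=w_n+\frac{\|y(t_n)\|_V^2}{2C_\circ}.
$$

By Step 1, $U_0\le2R+1$ and $U_0\le C\|y_\circ\|_V^2$. Let $L_n$ and $\bar L_n$ be the true and the predicted cost on $(t_n,t_{n+1})$.

Suppose $U_n\le2R+1$. We use Lemma 5.2 with this bound and write $\varepsilon=e^{-cT}+\kappa$. Part 1) gives $\bar L_n\ge2c_1w_n$, where $2c_1=1-e^{-c\Delta t}$. For large $T$, part 2) shows that $v_Z^T$ is at most $w_n$ at the predicted next state. By Lemma 5.1 this state is within $C\kappa U_n^{1/2}$ of $Py(t_{n+1})$. Parts 2) and 3) and Lemma 5.1 therefore give

$$
w_{n+1}\le w_n-\bar L_n+C\varepsilon U_n,\qquad |L_n-\bar L_n|\le C\varepsilon U_n. \tag{5.4}
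$$

Using (5.2), we conclude for small $\varepsilon$ that

$$
U_{n+1}\le w_{n+1}+\tfrac12L_n\le w_n-\tfrac12\bar L_n+C\varepsilon U_n\le\big(1-\tfrac{c_1}2\big)U_n .
$$

By induction this holds for all $n$. Since $\|y(t)\|_V^2\le CU_n$ on $[t_n,t_{n+1}]$, the state decays exponentially. Summing (5.4) gives $\sum_nL_n\le w_0+C\varepsilon U_0$, and (5.3) completes the proof. ∎

**Remark 5.4.**

1) If some admissible control steers $y_\circ\in V$ to zero in $H$, then $v(y_\circ)<\infty$, because one can eventually switch to the feedback of Appendix C. The sets in Theorem 5.3 thus exhaust all states in $V$ that any controller can stabilize.

2) The required rank does not grow with the horizon. By Remark 4.7-2), stability also holds if adjoint snapshots are added. ◊

## 6. Examples

**Example 6.1** (sine profile with advection). Let $g=s\sin\pi x$ with $s\ne0$, and let $\beta\ne0$. The two sides of (A1) are $\pi|s\beta|$ and $e^{-\beta/(2\theta)}\pi|s\beta|$, and (A2) is obvious. Hence the POD basis is complete, and $\kappa(X^\ell)$ has exact order $\ell^{-1/2}$, for all $\theta,\rho,T_s>0$ and every such amplitude. This covers the initial value of the first three runs in [1]. Theorem 5.3 applies to the unconstrained setting of the first run. The second and third runs have $u_b=0$, which it excludes. ◊

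**Example 6.2** (sine profile without advection). Let $g=s\sin\pi x$ and $\beta=0$, so that (A1) fails. All POD functions are symmetric about $x=\frac12$. For an antisymmetric state we have $Py=0$, and Algorithm 1 returns $u=0$. The uncontrolled equation preserves antisymmetry.

Now let $\rho>4\pi^2\theta$ and $y_\circ=\epsilon\sin2\pi x$ with small $\epsilon>0$. This function is a stationary subsolution on $(0,\frac12)$, so the closed-loop state stays above it there. The algorithm fails for every rank and every horizon, although $v(y_\circ)<\infty$. In particular, the sine profile gives a complete basis if and only if $\beta\neq0$. ◊

**Example 6.3** (the role of the nonlinearity). In Example 6.1 replace $g$ by $g-g_ke^{\nu x}\sin k\pi x$ for one large $k$. This leaves (A1) unchanged. It preserves (A2), since the perturbation is $O(k^{-2})$ in $C^1$. If the cubic term is deleted, then $z_k\equiv0$ and the POD basis is incomplete. For (2.1) it is complete by Theorem 4.4. ◊

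## 7. Conclusions

Under Assumption 3.1, one uncontrolled trajectory of the cubic equation (2.1) determines a complete POD basis with approximation order $\ell^{-1/2}$. For $u_a<0<u_b$, this replaces the error hypothesis in [1] by a condition that can be checked before any computation, and it yields stability of the PDE itself for large rank and horizon.

The results concern exact, continuous-in-time snapshots starting at $t=0$, and the Galerkin model without hyper-reduction. The constants are not explicit, because Appendix B uses a compactness argument. Sharpness is proved for the approximation order, not for the cost estimate. Initial values with several zeros or with jumps, and higher space dimensions, remain open.

## Appendix A. Proof of Lemma 4.1

*Coefficients of the nonlinearity.* For $\sigma\ne0$ and $m\in\mathbb Z$ we have $\int_0^\pi e^{\sigma x}\cos mx\,dx=\sigma((-1)^me^{\sigma\pi}-1)/(\sigma^2+m^2)$. The integers $r-j$ and $r+j$ have the same parity. Hence, for $j\ge1$ and $r\in\mathbb Z$,

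$$
\Big|\int_0^\pi b\sin jx\,\sin rx\,dx\Big|\le\frac{Cj|r|}{\langle r-j\rangle^2\langle r+j\rangle^2}\le Cj\big(\langle r-j\rangle^{-3}+\langle r+j\rangle^{-3}\big). \tag{A.1}
$$

This also holds for $b=1$. The first inequality shows that multiplication by $b$ preserves the decay $O(k^{-3})$ of sine coefficients.

For $k_1\ge k_2\ge k_3\ge1$ put $w_{\mathbf k}=(k_1k_2k_3)^{-3}$ and

$$
B_{k,\mathbf k}=\frac2\pi\,\mu_{\mathbf k}\int_0^\pi b\sin kx\prod_{j=1}^3\sin k_jx\,dx,
$$

where $\mu_{\mathbf k}$ counts the permutations of $\mathbf k$. Taking $j=k_3$ in (A.1) gives $|B_{k,\mathbf k}|\le Ck_3\sum_m\langle m\rangle^{-3}$, where $m$ runs through the numbers $k\pm k_1\pm k_2\pm k_3$.

Since $|k-k_1|\le|m|+2k_2$, one of $k_2$ and $|m|$ is at least $|k-k_1|/3$. We bound the corresponding factor and sum over the other variable and $k_3$. This gives

$$
\sum_{k_2,k_3}|B_{k,\mathbf k}|\,w_{\mathbf k}\le Ck_1^{-3}\langle k-k_1\rangle^{-3}. \tag{A.2}
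$$

The sum of the right-hand side over $k_1$ is $O(k^{-3})$.

*Existence.* Consider

$$
z_k(t)=e^{-k^2t}g_k+\int_0^te^{-k^2(t-s)}p(s)\sum_{\mathbf k}B_{k,\mathbf k}\,(z_{k_1}z_{k_2}z_{k_3})(s)\,ds,
$$

with integration along the segment. We work with sequences of functions which are continuous on $D$ and holomorphic inside, normed by $\sup_{k,t}k^3|z_k(t)|$. The exponentials have modulus at most one. By (4.2) and (A.2), the right-hand side is a contraction on a ball if $\tau_\circ$ is small. For real $t$ the fixed point agrees with the given solution, by uniqueness. This proves (4.3).

*Regularity.* With $\Phi=k^2-|\mathbf k|^2$ we have

$$
c_k'=i\,p(i\tau)\sum_{\mathbf k}B_{k,\mathbf k}\,e^{i\Phi\tau}c_{k_1}c_{k_2}c_{k_3}, \tag{A.3}
$$

which gives the $C^1$ bound. Recall the product rule

$$
\|F_1F_2\|_{C^s}\le C\big(\|F_1\|_{C^s}\|F_2\|_\infty+\|F_1\|_\infty\|F_2\|_{C^s}\big). \tag{A.4}
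$$

Suppose that $\|c_k\|_{C^s}\le Ck^{2s-3}$ for all $k$, with some $0<s\le9/4$. Since $\langle\Phi\rangle\le C(k+k_1)^2$, formulas (A.2)–(A.4) imply

$$
\|c_k'\|_{C^s}\le C\sum_{k_1}(k+k_1)^{2s}k_1^{-3}\langle k-k_1\rangle^{-3}\le Ck^{2s-3}.
$$

The hypothesis holds for $s=1/4$. Applying the implication with $s=1/4$, $5/4$ and $9/4$ gives the $C^{13/4}$ bound.

*The limit.* Multiply (A.3) by $k^3$ and integrate from $0$ to $\tau$. By the $C^1$ bound and integration by parts, each term is $O(k^3|B_{k,\mathbf k}|w_{\mathbf k}\langle\Phi\rangle^{-1})$, uniformly in $\tau$. Fix $M\in\mathbb N$ and let $k\to\infty$.

- By (A.2), the terms with $k_1>M$ and $|k-k_1|>M$ contribute $O(M^{-2})$.
- There are finitely many terms with $k_1\le M$. For them $k^3|B_{k,\mathbf k}|$ is bounded and $|\Phi|\to\infty$, so they tend to zero.
- The terms with $0<|k-k_1|\le M$ are dominated by $C(k_2k_3)^{-3}$, and $|\Phi|\to\infty$ for fixed $k_2,k_3$. Their sum tends to zero as well.

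As $M$ is arbitrary, only the terms with $k_1=k$ remain. Before integration their sum is

$$
i\,p\,k^3c_k\,\frac6\pi\int_0^\pi bz^2\sin^2kx\,dx+o(1)=q\,k^3c_k+o(1),\qquad q(\tau)=\frac{3i}\pi\,p(i\tau)\int_0^\pi b(x)z(x,i\tau)^2dx.
$$

Here the Riemann–Lebesgue lemma applies uniformly in $\tau$, because the functions $bz(\cdot,i\tau)^2$ form a compact subset of $L^1$. Thus $k^3c_k(\tau)=\gamma_k+\int_0^\tau q\,k^3c_k+o(1)$ uniformly on $I$. Gronwall's inequality gives the claim with $E(\tau)=\exp\int_0^\tau q$. ∎

## Appendix B. Proof of Proposition 4.5

Put $u_k=a_k/k^2$ and normalize $\|u\|_{\ell^2}=1$. We may assume

$$
\|h_a\|_{L^2(0,\tau_\circ)}\le e^{-A\Lambda}, \tag{B.1}
$$

since otherwise there is nothing to prove. Constants $L\ge1$ and $K\ge2L/\tau_\circ$ will be fixed below, and $A=8(L+1)$. We show, for large $\Lambda$, that the parts of $u$ with $k<K$ and with $K\le k\le\Lambda$ each have norm at most $1/4$. The part with $k>\Lambda$ then has norm at least $1/2$. This gives $\|a\|_{-1}\ge\Lambda/2$, as required.

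*Propagation of smallness.* The primitive $\tilde h(t)=\int_0^th_a$ is bounded on $D$ by a constant $C\ge1$, and $|\tilde h|\le e^{-A\Lambda}$ on $[0,\tau_\circ]$. Write $t=|t|e^{i\phi}$. On each of the two quarter discs, the function

$$
w(t)=1-\frac{2|\phi|}\pi-\frac{\operatorname{Re}t}{\tau_\circ}
$$

is bounded and harmonic. It is at most $1$ on the real side and at most $0$ on the other two sides. The maximum principle gives $\log|\tilde h/C|\le-A\Lambda w$. For $|t|\le\tau_\circ/2$ we have $w\ge(\frac2\pi-\frac12)\cos\phi\ge\frac18\cos\phi$, and so

$$
|\tilde h(t)|\le Ce^{-(L+1)\Lambda\cos\phi}. \tag{B.2}
$$

*Moments.* For $K\le k\le\Lambda$ let $\delta=L/k$ and $\chi_k(\tau)=c_*\delta^{-1}(1-\tau^2/\delta^2)_+^4$, where $c_*$ is chosen so that $\int\chi_k=1$. Define

$$
m_k=\int\chi_k(\tau)e^{ik^2\tau}h_a(i\tau)\,d\tau .
$$

In the variable $t=i\tau$, the weight is the entire function $c_*\delta^{-1}(1+t^2/\delta^2)^4e^{k^2t}$. Integrate by parts once, and deform the segment $[-i\delta,i\delta]$ into the right half-circle. There $|1+t^2/\delta^2|=2\cos\phi$ and $|e^{k^2t}|\le e^{L\Lambda\cos\phi}$. By (B.2),

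$$
|m_k|\le C\Lambda^2\int_{-\pi/2}^{\pi/2}\cos^3\phi\;e^{-\Lambda\cos\phi}d\phi\le C\Lambda^{-2}. \tag{B.3}
$$

*The frequencies $K\le k\le\Lambda$.* We have $m_k=\sum_jM_{kj}a_j$ with $M_{kj}=\int\chi_kc_je^{i(k^2-j^2)\tau}d\tau$. By (4.4), $|c_j(\tau)-g_j|\le Cj^{-3}|\tau|$. With (4.2) this gives $|M_{kk}|\ge ck^{-3}$ if $K$ is large in terms of $L$.

For $j\neq k$ write $c_j=g_j+(c_j-g_j)$. Integrate by parts three times in the first term and once in the second. Since $\delta|k^2-j^2|\ge L|k-j|$ and $\|(\chi_k(c_j-g_j))'\|_{L^1}\le Cj^{-3}$, we obtain

$$
|M_{kj}|\le Cj^{-3}\big((L|k-j|)^{-3}+|k^2-j^2|^{-1}\big).
$$

The constants in these two bounds do not depend on $L$. Using $k/j\le2|k-j|$, we arrive at

$$
|u_k|\le Ck|m_k|+C\sum_{j\ne k}\Big(\frac1{L^3|k-j|^2}+\frac1{j|k-j|}\Big)|u_j| .
$$

The first matrix has norm $O(L^{-3})$ on $\ell^2$, by Young's inequality. The second, restricted to the rows $k\ge K$, has Hilbert–Schmidt norm $O(K^{-1/2})$. Fix $L$ and then $K$ so large that their total contribution is at most $1/8$. By (B.3), the terms $Ck|m_k|$ have $\ell^2$ norm $O(\Lambda^{-1/2})$, which is at most $1/8$ for large $\Lambda$.

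*The frequencies $k<K$.* Suppose that the bound $1/4$ fails for normalized sequences $a^{(n)}$ which satisfy (B.1) with $\Lambda_n\to\infty$. A subsequence converges weakly with respect to $\|\cdot\|_{-2}$ to some $a$. The finitely many components with $k<K$ converge, so $a\ne0$. The functions $h_{a^{(n)}}$ converge pointwise to $h_a$, and hence $h_a=0$ on $(0,\tau_\circ)$. This contradicts Theorem 4.4. ∎

## Appendix C. Proofs of Lemmas 5.1 and 5.2

The cubic term is monotone. Two reduced solutions with the same control therefore satisfy

$$
\|y_1(t)-y_2(t)\|\le e^{\rho t}\|y_1(0)-y_2(0)\|. \tag{C.1}
$$

*Proof of Lemma 5.1.* Let $P_V$ be the $V$-orthogonal projection onto $Z$. The definition of $\kappa$ and the Aubin–Nitsche argument give

$$
\|\varphi-P_V\varphi\|_V\le\kappa\|\varphi''\|\quad(\varphi\in H^2\cap V),\qquad \|\varphi-P_V\varphi\|\le\kappa\|\varphi-P_V\varphi\|_V\quad(\varphi\in V).
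$$

Let $\hat y$ be the reduced solution with initial value $P_Vy_\circ$. Testing with the time derivatives shows that $y$ and $\hat y$ are bounded by $Cr$ in $L^\infty(0,\Delta t;V)\cap H^1(0,\Delta t;H)$. The equation then bounds $y_{xx}$ by $Cr$ in $L^2(0,\Delta t;H)$.

Put $e=y-\hat y$ and $\varrho=y-P_Vy$. Test the difference of the two equations with $e-\varrho\in Z$. By monotonicity,

$$
\tfrac12\tfrac d{dt}\|e\|^2+\theta\|e\|_V^2\le\rho\|e\|^2+\|e_t\|\,\|\varrho\|+C\|e\|_V\|\varrho\|_V .
$$

We have $\|e(0)\|\le\kappa r$ and $\int(\|e_t\|\,\|\varrho\|+\|\varrho\|_V^2)\,dt\le C\kappa^2r^2$. The inequalities of Young and Gronwall give $\max\|e\|\le C\kappa r$. Finally, $\|Py_\circ-P_Vy_\circ\|\le\kappa r$, so (C.1) bounds $\hat y-y_Z$ in the same way. The cost estimate follows, since both states are bounded by $Cr$ in $H$. ∎

*Proof of Lemma 5.2.* Let $\Pi$ be the $H$-orthogonal projection onto $\operatorname{span}\{\sin k\pi x:k\le m\}$, where $\theta\pi^2(m+1)^2\ge2\rho$. Then

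$$
\mathfrak a(\varphi,\varphi)+\rho\|\Pi\varphi\|^2\ge\tfrac\theta2\|\varphi\|_V^2\qquad(\varphi\in V). \tag{C.2}
$$

Since $u_a<0<u_b$, there is $r_\circ>0$ such that $-\rho\Pi\varphi$ satisfies the control bounds whenever $\|\varphi\|\le r_\circ$. For initial values in this ball, the feedback $u=-\rho\Pi y$ makes $\|y\|$ decrease exponentially, in (2.1) and in every reduced model. It is thus admissible, and its cost is at most $C\|y(0)\|^2$. Outside the ball, $R\le Rr_\circ^{-2}\|y(0)\|^2$. This proves the quadratic bounds for $v$ and $v_Z^T$.

1) The function $w(t)=v_Z^{T-t}(\bar y(t))\le R$ is the cost of $(\bar y,\bar u)$ on $(t,T)$. Hence $w\le C\|\bar y\|^2\le-2Cw'$, which gives the decay. With (5.2) we also obtain

$$
\|\bar y(t)\|^2\le Ce^{-ct}v_Z^T(\eta)\qquad(\Delta t\le t\le T). \tag{C.3}
$$

2) For large $T$, (C.3) gives $\|\bar y(T)\|\le r_\circ$. Follow $\bar u$ on $(\Delta t,T)$ and the above feedback on $(T,T+\Delta t)$.

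3) A number $r_1\in(0,1]$ will be fixed below. By (C.3) there is $T_1=T_1(R,r_1)$ with $\|\bar y(t)\|\le r_1$ for $T_1\le t\le T$. Let $\tilde y$ start at $\tilde\eta$, and use the control $\bar u$ up to time $\min(T,T_1)$. On this interval $\|\tilde y-\bar y\|\le d$, where $d=e^{\rho T_1}\|\tilde\eta-\eta\|$.

If $T>T_1$, continue with

$$
\tilde u=s\bar u-\rho\Pi e,\qquad e=\tilde y-s\bar y,\qquad s=1-\epsilon\in[0,1].
$$

For $\varphi\in Z$ we then have

$$
\langle e_t,\varphi\rangle_H+\mathfrak a(e,\varphi)+\rho\langle\Pi e,\varphi\rangle_H+\rho\langle\tilde y^3-(s\bar y)^3,\varphi\rangle_H=\rho(s-s^3)\langle\bar y^3,\varphi\rangle_H .
$$

For $\varphi=e$ the right-hand side is at most $2\rho\epsilon r_1^2\|\bar y\|_V\|e\|_V$. By (5.1), $\int_{T_1}^T\|\bar y\|_V^2dt\le C(1+R)$. Moreover $\|e(T_1)\|\le d+\epsilon r_1$. Thus (C.2) and monotonicity give

$$
\max_{[T_1,T]}\|e\|+\|e\|_{L^2(T_1,T;H)}\le C_1(d+\epsilon r_1),
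$$

with $C_1$ independent of $r_1$, $T_1$ and $T$.

Choose $r_1=\min(1,r_\circ/(2C_1))$ and $\epsilon=2C_1d/r_\circ$. If $\|\tilde\eta-\eta\|$ is small, then $\epsilon\le1$. Now $\|e\|\le\epsilon r_\circ$, so $\tilde u$ is a convex combination of admissible controls.

On $(0,T)$, the constructed pair differs by at most $Cd$ in $L^2(0,T;H)^2$ from the pair obtained by multiplying $(\bar y,\bar u)$ by $s$ after time $T_1$. The latter has cost at most $v_Z^T(\eta)$. The triangle inequality for $(J^T)^{1/2}$ proves the claim. ∎
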